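\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Nom}{\mathcal{N}}
\newcommand{\Rfix}{R^{\mathrm{fix}}}
\newcommand{\hA}{\widehat A}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\textbf{TILT: Optimal Stopping Beats the Cube-Root Law\\[2pt]
of Peer Selection with Perishable Evidence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
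\maketitle

\begin{abstract}
\noindent
A decentralised learner probes one of $K$ peers per slot and must exchange with
one of them by a deadline $H$. Each peer's utility drifts by up to $\nu$ per slot,
so old measurements lose their meaning. If the exchange time does not depend on
the evidence, the regret against the currently best peer cannot fall below order
$\min\{1,(K\nu)^{1/3}\}$. We show that a learner who chooses when to stop escapes
this law, and we quantify by how much. We prove: (i) with unlimited patience the
minimax regret is of order $\min\{1,\sqrt{\nu\log K}\}$, so the dependence on the
number of peers becomes logarithmic and the drift exponent improves from $1/3$ to
$1/2$; (ii) a four-term lower bound for every $(K,\nu,H)$, attained up to a
universal constant whenever $K$ is at least polylogarithmic in $H$ or $K\log K$ is
at most the logarithm of the normalised deadline, and up to a factor
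$O((\log H)^{1/3}\log\log H)$ in between; and (iii) an exact limit when there are
too many peers to probe before the evidence perishes. There, fixed-time regret
tends to $1$, while optimal stopping with deadline $(K\nu)^r/\nu$ has regret
tending to $1/\lceil r\rceil$ for non-integer $r$. The bounds are attained by
\textbf{TILT} (\emph{Trials with Iterated Likelihood Tilting}), which repeats a
short experiment, discards its evidence after each repetition, and stops with a
probability that grows exponentially in the evidence observed.
\end{abstract}

% ====================================================================
\section{Introduction}
\label{sec:intro}

In decentralised learning, devices improve their models by exchanging them with
neighbours \citep{lian2017,hegedus2019}. A model transfer is expensive, so a
receiver would like to test its neighbours with cheap probes and then exchange
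with the most useful one. The neighbours keep training in the meantime, and a
probe describes a peer only as it was when the probe was taken.

\citet{anagnostopoulos2026} calls such evidence \emph{perishable} and casts peer
selection as an optimal-stopping problem. His policy, PROSE, maintains for each
peer a confidence interval with a sampling term and a staleness term, and its
selection regret is bounded by the widest interval. With $K$ peers and drift $\nu$
per slot, the two terms balance at $(K\nu)^{1/3}$. This is the familiar cube-root
law of learning under drift. It says in particular that selection is hopeless
once $K\gg1/\nu$, since most peers cannot be probed even once before the evidence
about the others has expired.

The receiver, however, also decides \emph{when} to exchange, and the known lower
bounds do not account for this. What is that freedom worth? Consider a receiver
that picks a random peer, probes it $m$ times, and exchanges with probability
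$e^{-F}$, where $F$ counts the failed probes. Otherwise it forgets everything and
starts again. It never compares two peers. Yet, conditionally on stopping at a
given moment, it has drawn from a soft maximum over \emph{all} $K$ peers at that
moment, as if each had been probed in every one of the last $m$ slots. Its regret
is of order $\nu m+(\log K)/m$. The price is a long wait, and the main work of
this paper is to determine the best trade-off between waiting and regret.

\paragraph{Contribution and scope.}
Let $R$ be the minimax regret with deadline $H$, and let $\Lambda$ be the
logarithm of the deadline measured in lifetimes of the evidence, defined in
\eqref{eq:scales}. Our results concern the rate
\begin{equation}
\Phi=\min\Bigl\{1,\ \sqrt{\frac KH}
+\frac{\log\bigl(1+(K\nu)^{1/3}\bigr)}{\Lambda}
+\Bigl(\frac{\nu\log^2K}{\Lambda}\Bigr)^{1/3}
+\sqrt{\nu\log K}\Bigr\}.
\label{eq:Phi}
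\end{equation}
\begin{enumerate}
\item \textbf{The minimax rate.} We prove $R\gtrsim\Phi$ for all parameters, and
$R\lesssim\Phi$ whenever $K\ge(\log H)^{22}$ or $K\log K\le\Lambda$
(Theorem~\ref{thm:main}). This settles every fixed $K$ at all deadlines, every
deadline polynomial in $K$, and the limit $H\to\infty$ for all $K$.
\item \textbf{An exact staircase.} When $K\nu\to\infty$ and $H\nu=(K\nu)^{r+o(1)}$,
the regret converges to $1/\lceil r\rceil$ for non-integer $r$, under mild growth
conditions (Theorem~\ref{thm:stair}).
\item \textbf{Policies that stop on favourable evidence.} We develop exponential
tilting (Section~\ref{sec:tilt}) and a multi-scale screening procedure whose
stopping probability compensates for the chance of overlooking the best peer
(Section~\ref{sec:screen}).
\item \textbf{Lower bounds that survive optional stopping.} We construct
environments in which no likely observation, at any time, reveals a nearly best
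peer (Section~\ref{sec:lower}). They show that the long waits are unavoidable.
\end{enumerate}
Between the two ranges in the first item our bounds differ by a factor
$O((\log H)^{1/3}\log\log H)$, and we do not determine the exact order there.

% ====================================================================
\section{Related Work}
\label{sec:related}

\paragraph{Learning under drift.}
The cube-root law governs agnostic learning from drifting distributions
\citep{long1999} and the dynamic regret of non-stationary bandits
\citep{besbes2014}. A square-root law is known for drifting problems that are
realisable \citep{long1999}; we obtain one without any such assumption. Recent
work treats uniformly precise inference on current effects \citep{sahu2026},
fixed-confidence identification under shifting means \citep{zierahn2026}, and
identification at a prescribed target time \citep{target2027}. To our knowledge,
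the minimax regret against the peer that is best \emph{at a time chosen by the
learner} has not been studied.

\paragraph{Selective prediction and abstention.}
That the choice of time can defeat an adversary is the theme of
\citet{drucker2013} and \citet{qiao2019}. Closest to our problem,
\citet{brukhim2026} identify an arm whose average over a future window of the
learner's choosing is within $O(1/\sqrt{\log T})$ of the best, and prove a lower
bound $\Omega(1/\log T)$. Their algorithm draws the window independently of the
data. For our instantaneous target such timing gains nothing
(Corollary~\ref{cor:fixed}). \citet{huang2026} study Bayesian identification with
abstention in a static environment.

\paragraph{Rejection sampling and sequential tests.}
Repeating a random trial until a peer-dependent coin succeeds is the Bernoulli
race, which \citet{dughmi2017} use to sample from exponential weights. Waiting
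for extreme observations also underlies finite-memory testing
\citep{hellman1970}. Section~\ref{sec:tilt} brings these ideas to drifting peers,
where the point is that unsuccessful trials do not age the evidence of the
successful one. Our screening uses the sequential test of \citet{wald1947} in the
spirit of action elimination \citep{evendar2006}.

% ====================================================================
\section{The Selection Problem under Drift}
\label{sec:model}

\subsection{Peers, probes, and regret}
There are $K\ge2$ peers, slots $t=1,\dots,H$, and a drift envelope $\nu\in(0,1]$.
We use the evidence model of \citet{anagnostopoulos2026}, with one probe per slot.

\begin{assumption}[Bounded drifting evidence]
\label{ass:env}
The scores $X_k(t)\in[0,1]$ are independent, and their means satisfy
$|\mu_k(t+1)-\mu_k(t)|\le\nu$. The laws of the scores, called the
\emph{environment}, are arbitrary but fixed in advance.
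\end{assumption}

A policy knows $(K,\nu,H)$ and may randomise. In each slot it probes at most one
peer and sees that peer's score. At a stopping time $\tau\le H$ it exchanges with
any peer $\hA$. With $M(t)=\max_k\mu_k(t)$ and $g_k(t)=M(t)-\mu_k(t)$, the minimax
regret is
\[
R=R(K,\nu,H)=\inf_{\text{policies}}\ \sup_{\text{environments}}\ \E\,g_{\hA}(\tau).
\]
Let $\Rfix\ge R$ be the same quantity over policies whose $\tau$ depends only on
their internal randomness. Both are non-increasing in $H$.

\subsection{Scales and conventions}
Logarithms are natural, and $\lesssim,\gtrsim,\asymp$ hide universal constants. Put
\begin{equation}
\ell=\log K,\qquad s=\min\{1,(K\nu)^{1/3}\},\qquad
a=\log\bigl(1+(K\nu)^{1/3}\bigr),\qquad \Lambda=\log(e+H\nu/s).
\label{eq:scales}
\end{equation}
Here $s$ is the cube-root accuracy, and evidence of that accuracy lasts $s/\nu$
slots. We use repeatedly that $s\ge\nu^{1/3}$, $s\log2\le a\le(K\nu)^{1/3}$, and
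$a\lesssim\ell$.

Besides Hoeffding's inequality and its maximal martingale form
\citep{hoeffding1963}, we use the following Chernoff bound. If adapted variables
in $[0,b]$ have conditional means summing to at most $\bar m$, their sum exceeds
$2\bar m$ with probability at most $e^{-\bar m/(3b)}$.

\begin{lemma}[Fixed-time benchmark]
\label{lem:fixed}
$\min\{1,\sqrt{K/H}\}\lesssim R\le\Rfix\lesssim\min\{1,\sqrt{K/H}+s\}$.
\end{lemma}
\begin{proof}
In a static environment a stopping policy is a fixed-budget policy. Its worst-case
simple regret is at least $\frac1{20}\sqrt{K/H}$ for $H\ge K$
\citep[Remark~2]{bubeck2011}, and monotonicity covers $H<K$. For the upper bound
assume $s<1$. The policy of \citet{audibert2009} has expected regret $O(\sqrt{Kn})$
against the best fixed arm on any $n$ rounds of rewards in $[0,1]$ fixed in
advance. Run it in the last $n=\min\{H,\lceil s/\nu\rceil\}$ slots and exchange
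with the peer probed in a uniformly random one of them. The regret is
$O(\sqrt{K/n})+2\nu n\lesssim\sqrt{K/H}+s$.
\end{proof}

% ====================================================================
\section{Trials and Exponential Tilting}
\label{sec:tilt}

In this section and the next we assume $\Lambda\ge\Lambda_0$, a sufficiently large
universal constant. Then $H\ge e^{\Lambda}s/(2\nu)$, and Lemma~\ref{lem:fixed}
gives $R\lesssim s$.

\subsection{Repeating a trial}

\begin{definition}[Trial]
A \emph{trial} of length $B$ occupies $B$ consecutive slots and uses no earlier
information. In its last slot $T$ it either abstains or \emph{nominates} a peer.
Let $\Nom$ be the event of nomination and $g$ the nominee's gap at $T$. The trial
is \emph{$(p,\eps)$-good} if $\Prb(\Nom)\ge p$ and $\E[g;\Nom]\le\eps\,\Prb(\Nom)$
in every environment and at every starting time.
\end{definition}

Within a trial we write $M=M(T)$ and $g_k=g_k(T)$, and $\star$ is a peer with
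$g_\star=0$.

\begin{lemma}[Repetition]
\label{lem:repeat}
If some trial of length $B\le e^{\Lambda/4}s/\nu$ is $(e^{-\Lambda/4},\eps)$-good,
then $R\lesssim\eps+a/\Lambda$.
\end{lemma}
\begin{proof}
Run $\lfloor H/(2B)\rfloor\ge e^{3\Lambda/4}/4-1$ consecutive trials and exchange
at the first nomination. The trials are independent, so the conditional regret,
given that a particular trial is the first to nominate, is at most $\eps$. All
trials abstain with probability at most $\exp(1-e^{\Lambda/2}/4)\le e^{-\Lambda}$.
In that case apply Lemma~\ref{lem:fixed} to the remaining slots, at regret $O(s)$.
Finally $se^{-\Lambda}\lesssim a/\Lambda$.
\end{proof}

\subsection{Tilting towards the best peer}
Convert each score $X$ into a \emph{success} with probability $X$ and a
\emph{failure} otherwise. Let $S_k$ be the number of successes if peer $k$ is
probed in the last $m$ slots of a trial. For $\theta\in(0,1]$ put
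\[
w_k=\E\,e^{\theta S_k}=\prod_{t=T-m+1}^{T}\psi(\mu_k(t)),
\qquad\psi(\mu)=1+(e^\theta-1)\mu.
\]

\begin{lemma}[Tilted selection]
\label{lem:tilt}
If $0\le v_k\le w_k$ for all $k$ and $v_\star\ge w_\star/2$, then
\[
\sum_kv_kg_k\le\Bigl(2\nu m+\frac{4\ell}{\theta m}\Bigr)\sum_kv_k .
\]
\end{lemma}
\begin{proof}
On $[0,1]$ we have $(\log\psi)'\ge1-e^{-\theta}\ge\theta/2$. If $g_k>2\nu m$, then
$\mu_\star(t)-\mu_k(t)\ge g_k-2\nu m$ throughout the window, so
$w_k/w_\star\le\exp(-\theta m(g_k-2\nu m)/2)$. The probabilities
$\pi_k=v_k/\sum_jv_j$ satisfy $\pi_k\le2w_k/w_\star$. Hence
$g_k\le2\nu m+\frac2{\theta m}\log(2/\pi_k)$, and this also holds when
$g_k\le2\nu m$. Average over $\pi$ and use
$\sum_k\pi_k\log(2/\pi_k)\le\log(2K)\le2\ell$.
\end{proof}

\begin{proposition}[The basic trial]
\label{prop:basic}
$R\lesssim\ell/\Lambda+\sqrt{\nu\ell}$.
\end{proposition}
\begin{proof}
Choose $k$ uniformly, probe it $m$ times, and nominate it with probability
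$e^{S_k-m}$. Peer $k$ is nominated with probability $e^{-m}w_k/K$, where
$\theta=1$. By Lemma~\ref{lem:tilt} the trial is $(e^{-m},2\nu m+4\ell/m)$-good.
The claim is trivial if $\nu>\ell$. Otherwise take
$m=\lfloor\min\{\Lambda/4,\sqrt{\ell/\nu}\}\rfloor\ge1$ and apply
Lemma~\ref{lem:repeat}.
\end{proof}

\subsection{Calibrating the tilt with a pilot}
The basic trial spreads its tilt over all of $[0,1]$. With few peers, a pilot
sample can locate $M$ approximately, and the tilt can be concentrated there.

\begin{proposition}[The calibrated trial]
\label{prop:pilot}
$R\lesssim(K\nu)^{1/3}\ell/\Lambda^{2/3}+(\nu\ell^2/\Lambda)^{1/3}+\sqrt{\nu\ell}$.
\end{proposition}
\begin{proof}
Let $y=(\nu\Lambda\max\{K,\Lambda/\ell\})^{1/3}$ and $\eps=y\ell/\Lambda$, so that
$\eps$ is the larger of the first two terms. If $y\ge1$, use
Proposition~\ref{prop:basic}. If $\Lambda<24\ell$, then $R\lesssim s\lesssim\eps$.
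In the remaining case set
\[
m=\lceil\eps/\nu\rceil,\qquad n=\lceil y/(K\nu)\rceil,\qquad z=6y,\qquad
\theta=\ell/(240\,\eps m),\qquad B=Kn+m.
\]
By the definition of $y$, both $\eps/\nu$ and $y/(K\nu)$ are at least
$\Lambda/y^2\ge1$. It follows that
\begin{equation}
mz^2,\ nz^2\ge36\Lambda,\qquad \nu B\le2y+2\eps\le z/2,\qquad
\theta\le y,\qquad 5\theta mz=\Lambda/8 .
\label{eq:pilot}
\end{equation}

The trial first averages $n$ scores of each peer, obtaining $\widehat\mu_k$ and
$\widehat M=\max_k\widehat\mu_k$. It then draws $k$ uniformly and abstains if
$\widehat\mu_k<\widehat M-2z$. Otherwise it probes $k$ for $m$ slots and nominates
it with probability $\min\{1,e^{\theta(S_k-mU)}\}$, where $U=\widehat M+3z$.

Let $D=\max_k|\widehat\mu_k-\mu_k(T)|$. The drift during the trial is at most
$z/2$, so Hoeffding's inequality gives $\Prb(D>u)\le2Ke^{-nu^2/2}$ for $u\ge z$.
In particular $\Prb(D\le z)\ge1/2$.

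Fix a pilot with $D\le z$. Then $\widehat\mu_\star\ge\widehat M-2z$ and
$M+2z\le U\le M+4z$. Peer $k$ is nominated with probability $e^{-\theta mU}v_k/K$,
where $v_k\le w_k$ and $v_\star\ge w_\star\widetilde\Prb(S_\star\le mU)$. Here
$\widetilde\Prb$ is the law with density $e^{\theta S_\star}/w_\star$. Under it the
successes are independent, each with probability at most
$\mu_\star(t)+\theta/4\le U-z$. Chebyshev's inequality and \eqref{eq:pilot} give
$v_\star\ge w_\star/2$. By Lemma~\ref{lem:tilt}, the nominee's conditional expected
gap is therefore at most $2\nu m+4\ell/(\theta m)\le964\eps$. Convexity gives
$\psi(\mu)\ge e^{\theta\mu}$, so $e^{-\theta mU}w_\star\ge e^{-5\theta mz}$. Hence
\[
\Prb(\Nom)\ge e^{-\Lambda/8}/(4K)\ge e^{-\Lambda/4},
\]
where we used $\log(4K)\le3\ell\le\Lambda/8$.

If $D>z$, any nominee has gap at most $2z+2D\le4D$. Integrating the tail bound,
\[
\E[4D;\,D>z]\le16Kz\,e^{-18\Lambda}\le\eps e^{-\Lambda/4}\le\eps\,\Prb(\Nom).
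\]
The trial is thus $(e^{-\Lambda/4},965\eps)$-good. Its length is at most
$3y/\nu\le3\Lambda^{2/3}s/\nu$, and $a/\Lambda\lesssim\eps$. Apply
Lemma~\ref{lem:repeat}.
\end{proof}

% ====================================================================
\section{Screening a Large Neighbourhood}
\label{sec:screen}

With many peers, an accurate pilot is too slow. We instead compare peers with a
small random reference set. A best peer that leads the reference set by $x$ is
found with probability at least some $\varphi(x)$, which may be small. We compensate
by letting the stopping probability grow by a factor $1/\varphi(x)$ for each
additional $\eps$ of lead. Overlooking the best peer then makes stopping
correspondingly less likely. The total cost of this tilt is
$\eps^{-1}\int\log(1/\varphi)$, and screening at all scales keeps the integral of
order $a$.

\begin{theorem}[Multi-scale screening]
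\label{thm:screen}
If $K\ge(\log H)^{22}$, then $R\lesssim a/\Lambda+\sqrt{\nu\ell}$.
\end{theorem}
\begin{proof}
If $\nu\ge K^{-1/2}$, then $a\ge\ell/6$ and Proposition~\ref{prop:basic} applies.
Otherwise put $L=\log H$, which is large and satisfies $\Lambda\le2L$, and
\[
K_0=s^3/\nu=\min\{K,1/\nu\}\ge L^{11},\qquad
\varphi(u)=\frac{K_0}{K}\bigl(1-e^{-u/(460s)}\bigr)^4 .
\]
Since $\int_0^\infty-\log(1-e^{-v})\,dv\le2$, there is a universal $C_1\ge1$ with
\[
\int_0^1\log(1/\varphi)\le\log(K/K_0)+3680s\le C_1a .
\]
If $8C_1a/\Lambda>s$, the bound $R\lesssim s$ suffices. Otherwise let
$s_i=2^{-i}s$, let $I$ be the largest index with $s_I\ge8C_1a/\Lambda$, and put
\[
\eps=s_I,\qquad N_i=s_i^3/\nu=8^{-i}K_0,\qquad\gamma=L^{-5},\qquad
W(y)=\exp\Bigl(-\frac1\eps\int_y^1\log\frac1{\varphi(u)}\,du\Bigr).
\]
Then $\eps\asymp a/\Lambda$ and $\eps\ge s/L$, so $N_i\ge K_0/L^3\ge L^8$ for
$i\le I$. The function $W$ is increasing, with $e^{-\Lambda/8}\le W\le1$ on $[0,1]$.

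\smallskip\noindent\emph{The trial.}
To \emph{measure} a peer is to average $\lceil2L/\eps^2\rceil$ of its scores. A
\emph{measuring period} has $\lfloor\eps/\nu\rfloor$ slots, which suffice for
$N_I/(3L)\ge K_0/(3L^4)$ peers. Form a reference set $Q$ by $\lceil2L^6\rceil$
independent uniform draws. For $i=0,\dots,I$, phase $i$ has two parts.
\begin{enumerate}
\item Measure $Q$ in one measuring period. Let $q_i$ be the largest value obtained.
\item Include each peer independently with probability $N_i/K$, and test the
included peers in turn during $\lfloor13s_i/\nu\rfloor$ slots. A test probes its
peer repeatedly and discards it as soon as the running sum of $X-(q_i+58s_i)$
falls below $-1/s_i$. A peer that survives $\lceil8L/s_i^2\rceil$ probes is
shortlisted.
\end{enumerate}
In a final measuring period, measure $Q$ and all shortlisted peers. The
\emph{candidate} is the peer with the largest value, and $Y\in[0,1]$ is its lead
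over the largest value in $Q$. Nominate the candidate with probability $W(Y)$. If
any period is too short for its task, abstain.

At most $28s_i/\nu$ slots pass from the start of phase $i$ to the end of the
trial. In particular $B\le28s/\nu\le H$.

\smallskip\noindent\emph{Exceptional events.}
Let $q=\max_{k\in Q}\mu_k(T)$ and $x=M-q$. Call $k$ \emph{low} if $\mu_k(T)\le q$
and \emph{high} otherwise. A measurement is \emph{accurate} if it is within $\eps$
of its expectation. If the measurements of phase $i$ are accurate, then
$|q_i-q|\le29s_i$. During that phase,
\begin{equation}
\mu_k(t)\le(q_i+58s_i)-s_i\quad\text{for low }k,\qquad
\mu_\star(t)\ge(q_i+58s_i)+x-115s_i .
\label{eq:margin}
\end{equation}
By Hoeffding's inequality, a low peer then survives $t\ge2/s_i^2$ probes with
probability at most $e^{-ts_i^2/2}$. Its test therefore has expected length at
most $6/s_i^2$. Every test has length at most $9L/s_i^2$.

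Let $F$ be the union of the following events. The last three are bounded on the
event that the first two have not yet occurred.
\begin{itemize}
\item Some measurement is inaccurate. This has probability at most $2H^{-3}$.
\item More than $\gamma K$ peers are high. Then $Q$ misses the
$\lceil\gamma K\rceil$ best peers, which has probability at most $H^{-2}$.
\item Some low peer is shortlisted. This has probability at most $H\cdot H^{-4}$.
\item Some phase $i$ includes more than $2\gamma N_i$ high peers. By the Chernoff
bound this has probability at most $e^{-\gamma N_i/3}$ per phase.
\item Low peers use more than $12N_i/s_i^2=12s_i/\nu$ slots in some phase $i$. By
the Chernoff bound this has probability at most $e^{-2N_i/(9L)}$ per phase.
\end{itemize}
There are at most $1+\log_2L$ phases, so $\Prb(F)\le1/H$. Off $F$, high peers use
at most $18L^{-4}s_i/\nu$ slots in phase $i$. The final period has at most
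$|Q|+3\gamma K_0\le6K_0/L^5$ peers to measure. Thus no period is too short, and
$\Prb(\Nom)\ge(1-1/H)W(0)\ge e^{-\Lambda/4}$.

\smallskip\noindent\emph{Finding the best peer.}
Condition on $Q$, which fixes $x$, and let $\mathcal E$ be the event that $\star$
is measured in the final period. We claim that
\begin{equation}
\Prb(\mathcal E^c\cap F^c\mid Q)\le1-\varphi(x)\qquad\text{if }x\ge230\eps .
\label{eq:find}
\end{equation}
Let $i$ be the smallest index with $230s_i\le x$. Either $i=0$ or $x<460s_i$. In
both cases $\star$ is included in phase $i$ with probability
$8^{-i}K_0/K\ge(K_0/K)(1-e^{-x/(460s)})^3$. When \eqref{eq:margin} holds, the
increments of its test have mean at least $x/2$. By Hoeffding's lemma,
$\exp(-4x\cdot\text{running sum})$ is then a supermartingale, so $\star$ is
discarded with probability at most $e^{-4x/s_i}\le e^{-x/(460s)}$. This proves
\eqref{eq:find}.

\smallskip\noindent\emph{Regret of the nominee.}
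Off $F$, each final measurement is within $2\eps$ of the mean at $T$. The
candidate's gap $g$ therefore satisfies $0\le Y\le x-g+4\eps$. If $x<230\eps$,
this gives $g\le234\eps$.

Suppose $x\ge230\eps$, and write $\varphi=\varphi(x)$ and $W_x=W(x-4\eps)$. On
$\mathcal E\cap F^c$ we have $g\le4\eps$ and $Y\ge x-4\eps$. By \eqref{eq:find},
\begin{equation}
\Prb(\Nom\mid Q)\ge\bigl(\varphi-\Prb(F\mid Q)\bigr)W_x .
\label{eq:nomlower}
\end{equation}
On $\mathcal E^c\cap F^c$, if $g=(9+v)\eps$ with $v>0$, then
$Y\le x-4\eps-(1+v)\eps$. Since $\varphi(\cdot)$ is increasing,
$W(Y)\le W_x\varphi^{1+v}$. For every $v>0$ we have
$(1-\varphi)v\varphi^v\le(1-\varphi)/(e\log(1/\varphi))\le1$. Hence, by
\eqref{eq:find} and \eqref{eq:nomlower},
\[
\E\bigl[(g-9\eps)_+;\,\Nom\cap F^c\bigm|Q\bigr]\le\eps\varphi W_x
\le\eps\,\Prb(\Nom\mid Q)+\Prb(F\mid Q).
\]
Averaging over $Q$ gives $\E[g;\Nom]\le234\eps\,\Prb(\Nom)+2/H$.

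Finally $H\ge s/\nu\ge\nu^{-2/3}$, so $\eps\ge\nu^{1/3}/L\ge H^{-1/2}/L$. It
follows that $1/H\le\eps e^{-\Lambda/4}$. The trial is
$(e^{-\Lambda/4},236\eps)$-good, and Lemma~\ref{lem:repeat} completes the proof.
\end{proof}

% ====================================================================
\section{Lower Bounds under Optional Stopping}
\label{sec:lower}

We now allow any $\Lambda$. Each bound uses Bernoulli scores and a random
environment, so it suffices to treat deterministic policies. The
\emph{transcript} is the record of probes and scores up to $\tau$. Since the
policy chooses $\tau$, the environment must be hard at all times simultaneously.

\subsection{Overlapping hats}

\begin{proposition}[Limits of favourable evidence]
\label{prop:hats}
$R\gtrsim\min\bigl\{1,\ \sqrt{\nu\ell}+(\nu\ell^2/(\Lambda+\ell))^{1/3}\bigr\}$.
\end{proposition}
\begin{proof}
Let $\eps\le1/4$, $m=\lceil\eps/\nu\rceil$ and $N=\lceil H/m\rceil$. Draw peers
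$k_0,\dots,k_N$ independently and uniformly, and set
\[
\mu_k(t)=\frac12+\eps\sum_{i:\,k_i=k}\Bigl(1-\frac{|t-im|}{m}\Bigr)_+ .
\]
This satisfies Assumption~\ref{ass:env}. If $(i-1)m<\tau\le im$ and
$\hA\notin\{k_{i-1},k_i\}$, the regret is at least $\eps/2$.

Let $\mathcal G$ be the event that, for every $i$, replacing $(k_{i-1},k_i)$ by any
other pair changes the log-likelihood of the transcript by at most $\ell/2$. Let
$\mathcal G_i$ be the event that $(i-1)m<\tau\le im$ and that the likelihoods of
the $K^2$ pairs are within a factor $K$ of one another. The events $\mathcal G_i$
are disjoint and cover $\mathcal G$. Each is determined by the transcript and the
other $k_j$. Given these, on $\mathcal G_i$, the pair avoids $\hA$ with posterior
probability at least
\[
\frac{(K-1)^2}{(K-1)^2+K(2K-1)}\ge\frac17 .
\]
Therefore $R\ge\eps\,\Prb(\mathcal G)/14$.

A replacement affects at most $3m$ slots. Each contributes a log-likelihood ratio
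in $[-4\eps,4\eps]$ with conditional mean in $[-6\eps^2,0]$. Let $c$ be a small
universal constant. If $\eps=c\min\{1,\sqrt{\nu\ell}\}$, then
$12m\eps\le\ell/2$, so $\mathcal G$ always holds. This gives the first term.

Now take $\eps=c\min\{1,(\nu\ell^2/(\Lambda+\ell))^{1/3}\}$. If $\eps\le\nu$, it is
dominated by the first term. Otherwise $m\eps^2\le2c^3\ell^2/(\Lambda+\ell)$, and
so $18m\eps^2\le\ell/4$. The maximal Hoeffding inequality and a union bound give
\[
\Prb(\mathcal G^c)\le2NK^2\exp\Bigl(-\frac{\ell^2}{1536\,m\eps^2}\Bigr)
\le2NK^2\exp\Bigl(-\frac{\Lambda+\ell}{3072\,c^3}\Bigr).
\]
Since $N\le1+e^\Lambda s/\eps$, we have $\log(4NK^2)\le O(\Lambda+\ell)+\log(1/c)$.
Hence $\Prb(\mathcal G^c)\le1/2$ for small $c$.
\end{proof}

\subsection{Hidden ladders}
The next environment ensures that whenever the learner finds a good peer, a better
one may well be hidden just above it.

Fix integers $d\ge2$ and $J\ge1$, and numbers $b,x,\rho\in(0,1)$ with $b+x<1$. Take
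three disjoint groups of $G=\lfloor K/3\rfloor$ peers, and assume $dJ\le G/2$. Let
$\eps=x/J$, $m=\lceil x/\nu\rceil$ and $N=\lceil H/m\rceil$. Define the blocks
$\mathcal I_i=\{(i-1)m+1,\dots,im\}$ and
$\mathcal I_i^+=\mathcal I_{i-1}\cup\mathcal I_i\cup\mathcal I_{i+1}$.

For $i=1,\dots,N$ independently, \emph{ladder} $i$ consists of a height
$J_i\in\{1,\dots,J\}$ with $\Prb(J_i=j)\propto\rho^j$ and a uniformly random
ordering of group $i\bmod3$. The first $(J_i-1)d+1$ peers in this ordering are
\emph{raised}, the one in position $p$ to rung $\lceil p/d\rceil$. Thus the highest
rung holds a single \emph{top} peer, and each lower rung holds $d$ peers. During
$\mathcal I_i^+$, a peer on rung $j$ has mean
\[
b+\bigl(j\eps-\nu\operatorname{dist}(t,\mathcal I_i)\bigr)_+ .
\]
All other means equal $b$. Ladders on the same group have disjoint sets
$\mathcal I_i^+$, and Assumption~\ref{ass:env} holds.

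Consider the probes made during $\mathcal I_i^+$, up to time $\tau$, of peers in
group $i\bmod3$ that ladder $i$ does not raise. Let $Z_{i,j}$ be the sum, over
these probes, of the log-likelihood ratio of rung $j$ against mean $b$.

\begin{lemma}[The ladder inequality]
\label{lem:ladder}
Let $\Gamma\ge0$, and suppose that under every policy
$\Prb(\min_{i,j}Z_{i,j}<-\Gamma)\le\eta_1$. Put
$\eta_2=N\rho^{J-1}\min\{1,(6m+2)/G\}$ and $\kappa=d\rho\,e^{-2d\Gamma/G}$. Then
\[
R\ge\frac xJ\cdot\frac{\kappa}{1+\kappa}\,(1-\eta_1-\eta_2).
\]
\end{lemma}
\begin{proof}
Define the events
\begin{align*}
A_{i,j}&=\{\tau\in\mathcal I_i^+,\ J_i=j,\ \hA\text{ is the top of ladder }i\},\\
B_{i,j}&=\{\tau\in\mathcal I_i^+,\ J_i=j+1,\ \hA\text{ is on rung }j\text{ of ladder }i\},
\end{align*}
and let $A=\bigcup_{i,j}A_{i,j}$. The group of $\hA$ and the time $\tau$ determine
$i$, so all these events are disjoint. Off $A$ the regret is at least $\eps$.
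Indeed, if $\mu_{\hA}(\tau)=b$, the ladder whose block contains $\tau$ has a peer
with mean at least $b+\eps$. Otherwise $\hA$ is on a lower rung, and the next rung
is exactly $\eps$ higher.

Fix $i$ and $j<J$, and let $p=(j-1)d+1$. The positions on rung $j$ are
exchangeable given $J_i=j+1$, so
\[
\Prb(B_{i,j})=d\,\Prb(\tau\in\mathcal I_i^+,\ J_i=j+1,\ \hA\text{ is in position }p).
\]
Condition on the other ladders and on the first $p$ positions of ladder $i$.
Passing from $J_i=j$ to $J_i=j+1$ multiplies the prior weight by $\rho$. It also
raises $d$ random peers out of the $G'\ge G/2$ remaining ones, $d-1$ of them to
rung $j$ and one to rung $j+1$. The likelihood ratio of the transcript is the
average, over this choice, of the exponential of their summed log-likelihood
ratios. By Jensen's inequality it is at least
\[
\exp\bigl(((d-1)Z_{i,j}+Z_{i,j+1})/G'\bigr),
\]
with the $Z$'s evaluated under $J_i=j$. Consequently
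\begin{equation}
\Prb(B_{i,j})\ge\kappa\,\Prb\bigl(A_{i,j}\cap\{\textstyle\min_{i',j'}Z_{i',j'}\ge-\Gamma\}\bigr).
\label{eq:climb}
\end{equation}

For ladders of full height, note that $\Prb(J_i=J)\le\rho^{J-1}$. Given $J_i=J$
and the rest of the environment, the top peer is uniform over at least $G/2$ peers.
Couple the run with the run in which the top peer is not raised. The two agree
until that peer is probed during $\mathcal I_i^+$. So $A_{i,J}$ requires it to be
one of the at most $3m+1$ peers that the second run probes during
$\mathcal I_i^+$ or selects. Hence $\sum_i\Prb(A_{i,J})\le\eta_2$.

Summing \eqref{eq:climb} gives $1-\Prb(A)\ge\kappa(\Prb(A)-\eta_1-\eta_2)$. Solve
for $1-\Prb(A)$ and multiply by $\eps$.
\end{proof}

\begin{proposition}[Limits of search]
\label{prop:ladder}
$R\gtrsim\min\{1,a/\Lambda\}$.
\end{proposition}
\begin{proof}
Take $b=1/2$, $x=s/4$, $d=\max\{2,\lfloor K\nu/100\rfloor\}$, $\rho=1/d$ and
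$J=1+\lceil\log(4N)/\log d\rceil$. Then $\eta_2\le1/4$, and $\log(4N)\lesssim\Lambda$
because $N\le1+4H\nu/s$. Also $s\log d\asymp a$, so $x/J\gtrsim\min\{1,a/\Lambda\}$.
It remains to check $dJ\le G/2$, $\eta_1\le1/4$ and $d\Gamma\lesssim G$.

\emph{Case $K\nu\ge200$.} If $J>1/\nu$, then $x/J<\nu\lesssim R$ by
Proposition~\ref{prop:hats}, and we are done. Otherwise $dJ\le K/100\le G/2$. Every
single-probe likelihood ratio is at least $1/2$, so $\Gamma=3m\log2$ gives
$\eta_1=0$. Since $m\le2/\nu$, we have $d\Gamma\lesssim G$.

\emph{Case $K\nu<200$.} Here $d=2$ and $J\lesssim\Lambda$. If $2J>G/2$, then
$K\lesssim\Lambda$. In that case
$a/\Lambda\lesssim\min\{1,(\nu/\Lambda^2)^{1/3}\}\lesssim R$ by
Proposition~\ref{prop:hats}, and we are done. Otherwise, note that the inverse
likelihood ratio of mean $1/2+h$ against mean $1/2$ has expectation
$1/(1-4h^2)\le e^{6x^2}$ for $0\le h\le x\le1/4$. The maximal inequality for
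non-negative supermartingales gives $\Prb(Z_{i,j}<-18mx^2-u)\le e^{-u}$. So
$\Gamma=18mx^2+\log(4NJ)$ gives $\eta_1\le1/4$. Finally
$mx^2\le1+x^3/\nu\lesssim K$ and $\log(4NJ)\lesssim J\lesssim K$.
\end{proof}

\begin{corollary}[The cube-root law at a fixed time]
\label{cor:fixed}
$\Rfix\asymp\min\{1,\sqrt{K/H}+(K\nu)^{1/3}\}$.
\end{corollary}
\begin{proof}
Condition on the internal randomness, so that $\tau$ is deterministic. Only one
pair of hats and three ladders can then be active at $\tau$. The union bounds above
hold with $N$ replaced by $3$, so both propositions hold with $\Lambda$ replaced
by $1$. This gives $\Rfix\gtrsim\min\{1,a\}\gtrsim s$. Combine with
Lemma~\ref{lem:fixed}.
\end{proof}

% ====================================================================
\section{The Minimax Value of Stopping}
\label{sec:main}

\begin{theorem}[Minimax regret under optional stopping]
\label{thm:main}
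Let $K\ge2$, $\nu\in(0,1]$ and $H\ge1$, and let $\Phi$ be as in \eqref{eq:Phi}.
\begin{enumerate}
\item[(a)] $R\gtrsim\Phi$.
\item[(b)] If $K\ge(\log H)^{22}$ or $K\log K\le\Lambda$, then $R\asymp\Phi$.
\item[(c)] In all cases $R\lesssim\Lambda^{1/3}(\log K)\,\Phi$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Lemma~\ref{lem:fixed} and Propositions~\ref{prop:hats} and~\ref{prop:ladder}
give every term of $\Phi$, except that the third has $\Lambda+\ell$ in place of
$\Lambda$. This matters only if $\Lambda<\ell$, and then the third term is dominated
by the others. Indeed, if $\nu\ge K^{-1/2}$, then $a\ge\ell/6$ and
\[
(\nu\ell^2/\Lambda)^{1/3}=(\ell/\Lambda)^{1/3}(\sqrt{\nu\ell})^{2/3}
\lesssim a/\Lambda+\sqrt{\nu\ell}.
\]
If $\nu<K^{-1/2}$, then $s^3\ge\nu\sqrt K$ and
$(\nu\ell^2/\Lambda)^{1/3}\le(s/\Lambda)(\ell^4/\sqrt K)^{1/3}\lesssim a/\Lambda$.

(b) If $\Lambda<\Lambda_0$, then $s\lesssim a/\Lambda$, and Lemma~\ref{lem:fixed}
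gives $R\lesssim\Phi$ for every $K$. Let $\Lambda\ge\Lambda_0$. For
$K\ge(\log H)^{22}$, apply Theorem~\ref{thm:screen}. For $K\ell\le\Lambda$, apply
Proposition~\ref{prop:pilot}, whose first term is then at most its second.

(c) Again let $\Lambda\ge\Lambda_0$. If $K\nu\le1$, the first term in
Proposition~\ref{prop:pilot} is $O(\Lambda^{1/3}\ell\cdot a/\Lambda)$. If $K\nu>1$,
then $a\ge\log2$ and Proposition~\ref{prop:basic} applies.
\end{proof}

When the receiver cannot probe all its peers before the evidence perishes, the
same constructions identify the regret exactly.

\begin{theorem}[The staircase law]
\label{thm:stair}
Consider a sequence of problems with $P=K\nu\to\infty$, $\nu\log K\to0$ and
$\log\log K=o(\log P)$. Suppose that $\log(H\nu)/\log P\to r$, where
$r\in(0,\infty)$ is not an integer. Then
\[
R\to\frac1{\lceil r\rceil},\qquad\text{whereas}\qquad\Rfix\to1 .
\]
\end{theorem}
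\begin{proof}
Let $J=\lceil r\rceil$ and fix $\xi\in(0,1/2)$.

\emph{Lower bound.} In Lemma~\ref{lem:ladder} take $b=\xi$, $x=1-2\xi$,
$d=\lfloor P/\log P\rfloor$ and $\rho=(\log P)/d$. Eventually $dJ\le G/2$. Every
single-probe likelihood ratio is at least $\xi$, so $\Gamma=3m\log(1/\xi)$ gives
$\eta_1=0$. Then $d\Gamma/G\to0$, and hence $\kappa\to\infty$. Since
$N=P^{r+o(1)}$ and $m/G=O(1/P)$, we have $\eta_2\le P^{r-J+o(1)}\to0$. Thus
$\liminf R\ge(1-2\xi)/J$. For $\Rfix$, use $J=1$ and replace $N$ by $3$ as in
Corollary~\ref{cor:fixed}. This gives $\liminf\Rfix\ge1-2\xi$.

\emph{Upper bound.} Let $n=\lceil2\xi^{-2}\log H\rceil$,
$k=\lfloor\xi/(\nu n)\rfloor$ and $\omega=K/(\xi k)$. As $\log H=O(\log K)$, the
hypotheses give $1\le k\le\min\{K,H\}$ eventually, and $\omega=P^{1+o(1)}$. A trial
draws $k$ distinct peers uniformly and averages $n$ scores of each. If the largest
average is $v$, it nominates the corresponding peer with probability
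\[
\omega^{\lambda(v)-(J-1)},\qquad\lambda(v)=\min\{\lfloor Jv\rfloor,J-1\}.
\]
The trial lasts at most $\xi/\nu$ slots. Except with probability $2H^{-3}$, all
averages are within $2\xi$ of the means at its last slot.

Call a nomination \emph{bad} if its gap exceeds $1/J+4\xi$. This is possible only
if $M-2\xi>1/J$. In that case let $\lambda_\star=\lfloor J(M-2\xi)\rfloor\le J-1$
and $W_\star=\omega^{\lambda_\star-(J-1)}$. With accurate averages, a bad nominee
has $v<M-2\xi-1/J$, so $\lambda(v)\le\lambda_\star-1$. If instead $\star$ is drawn,
accurate averages give $\lambda(v)\ge\lambda_\star$. Therefore
\[
\Prb(\text{bad})\le\xi\frac kKW_\star+2H^{-3},\qquad
\Prb(\Nom)\ge\Bigl(\frac kK-2H^{-3}\Bigr)W_\star,
\]
and so $\Prb(\text{bad})\le\xi\,\Prb(\Nom)+4H^{-3}$.

In every environment $\Prb(\Nom)\ge\omega^{-(J-1)}=P^{-(J-1)+o(1)}$, which
eventually exceeds $1/H$. The deadline allows at least
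$\lfloor H\nu\rfloor=P^{r+o(1)}$ trials, and $r>J-1$. Some trial therefore nominates
with probability tending to $1$, uniformly over environments. Exchanging at the
first nomination gives $\limsup R\le1/J+5\xi$. Let $\xi\downarrow0$.
\end{proof}

\begin{remark}[Why confidence intervals miss the gain]
The regret guarantee of \citet[Theorem~4]{anagnostopoulos2026} is the widest of $K$
intervals. Before clipping to $[0,1]$, a peer with $n$ probes of mean age $\bar u$
has half-width at least $(2n)^{-1/2}+\nu\bar u$. If all half-widths are at most
$w\le1/2$, then at least $K/(2w^2)$ probes are retained. Their ages are distinct,
so some peer has mean age at least $K/(8w^2)$. This forces $w\ge(K\nu)^{1/3}/2$ at
every time, whatever the stopping rule. Our policies select well without
estimating most peers.
\end{remark}

% ====================================================================
\section{The Induced Policy}
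\label{sec:policy}

Algorithm~\ref{alg:tilt} is the basic form of TILT. It stores one peer identity and
a constant number of counters. The other upper bounds keep the same loop and
substitute the trial of Proposition~\ref{prop:pilot}, Theorem~\ref{thm:screen} or
Theorem~\ref{thm:stair}.

\begin{algorithm}[h]
\caption{TILT with the basic trial}
\label{alg:tilt}
\begin{algorithmic}[1]
\Require trial length $m$, deadline $H$
\While{at least $m$ slots remain}
  \State Draw a reachable peer $k$ uniformly and probe it for the next $m$ slots
  \If{the link survived all $m$ slots}
    \State Let $F$ be the number of failures; with probability $e^{-F}$ \Return \textsc{Exchange}$(k)$
  \EndIf
\EndWhile
\State \Return an exchange with any reachable peer
\end{algorithmic}
\end{algorithm}

The policy tolerates expiring links and needs no estimate of their lifetimes.

\begin{corollary}[Transient contacts]
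Let contacts follow any schedule fixed in advance, with at most $K$ peers reachable
in each slot. Suppose that each trial window has a peer reachable throughout it.
Measured against the best peer reachable throughout the final window, the expected
regret of Algorithm~\ref{alg:tilt} is at most
\[
2\nu m+\frac{4\log K}{m}+\exp\bigl(-e^{-m}\lfloor H/m\rfloor/K\bigr).
\]
\end{corollary}
\begin{proof}
In each trial, apply Lemma~\ref{lem:tilt} to the peers reachable throughout the
window. Each trial nominates with probability at least $e^{-m}/K$. Charge regret
$1$ if all trials abstain.
\end{proof}

% ====================================================================
\section{Special Cases and Limits}
\label{sec:limits}

The following statements are read off from Theorem~\ref{thm:main} and
Corollary~\ref{cor:fixed}.

\begin{corollary}[Unlimited patience]
For every $K$ and $\nu$,
\[
\lim_{H\to\infty}R\asymp\min\{1,\sqrt{\nu\log K}\},\qquad
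\lim_{H\to\infty}\Rfix\asymp\min\{1,(K\nu)^{1/3}\}.
\]
\end{corollary}

\begin{corollary}[A fixed number of peers]
With constants depending only on $K$, for every $\nu$ and $H$,
\[
R\asymp H^{-1/2}+\Bigl(\frac{\nu}{\log(e+H\nu^{2/3})}\Bigr)^{1/3}+\sqrt\nu .
\]
\end{corollary}
\begin{proof}
If $\Lambda\ge K\log K$, use Theorem~\ref{thm:main}(b). Otherwise the factor in
Theorem~\ref{thm:main}(c) depends only on $K$.
\end{proof}

\begin{corollary}[Many slowly drifting peers]
If $K\ge(\log H)^{22}$, $K\nu\le1$ and $H\ge s/\nu$, then
$R\asymp(K\nu)^{1/3}/\Lambda\asymp\Rfix/\Lambda$.
\end{corollary}

% ====================================================================
\section{Discussion}
\label{sec:discussion}

The four terms of \eqref{eq:Phi} describe four obstacles. The first is the total
number of probes. The second is the risk that a better peer has been overlooked.
The third is the rarity of unusually informative runs of scores. The fourth is the
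limit on what even the most informative run can say before it perishes. The middle
two decay only logarithmically in the deadline, so large gains require long waits,
and our lower bounds show that no policy avoids them.

The analysis assumes a known drift envelope and peers whose utilities do not react
to being probed. It constrains probing through the slot structure and the deadline,
and does not charge a separate price per probe. The exact order of $R$ remains open
when $K<(\log H)^{22}$ and $K\log K>\Lambda$, and we do not claim that $\Phi$ is
tight there. The exponent $22$ has not been optimised.

% ====================================================================
\section{Conclusion}
\label{sec:conclusion}

The cube-root law for perishable evidence is a consequence of fixing the time of
exchange. A receiver that stops on favourable evidence can reach regret of order
$\sqrt{\nu\log K}$, and no receiver can do better. We determined the approach to
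this limit as a function of the deadline, up to constants outside a
polylogarithmic range of $K$, and exactly in crowded neighbourhoods. Choosing when
to exchange thus makes it possible to select well among exponentially more peers
than could be compared at any one time.

\begin{thebibliography}{99}

\bibitem[Anagnostopoulos(2026)]{anagnostopoulos2026}
C.~Anagnostopoulos. PROSE: A theory of optimal stopping with perishable evidence
for peer selection in intermittently connected decentralised learning.
arXiv:2609.23845, 2026.

\bibitem[arXiv:2612.45596(2027)]{target2027}
Fixed-budget target-time best-arm identification in temporally evolving bandits.
arXiv:2612.45596, 2027.

\bibitem[Audibert and Bubeck(2009)]{audibert2009}
J.-Y. Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic
bandits. In \emph{COLT}, 2009.

\bibitem[Besbes et~al.(2014)]{besbes2014}
O.~Besbes, Y.~Gur, and A.~Zeevi. Stochastic multi-armed-bandit problem with
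non-stationary rewards. In \emph{NeurIPS}, 2014.

\bibitem[Brukhim et~al.(2026)]{brukhim2026}
N.~Brukhim, N.~Cesa-Bianchi, and C.~Ciliberto. Lookahead identification in
adversarial bandits: accuracy and memory bounds. arXiv:2603.00803, 2026.

\bibitem[Bubeck et~al.(2011)]{bubeck2011}
S.~Bubeck, R.~Munos, and G.~Stoltz. Pure exploration in finitely-armed and
continuous-armed bandits. \emph{Theoretical Computer Science}, 412, 2011.
arXiv:0802.2655.

\bibitem[Drucker(2013)]{drucker2013}
A.~Drucker. High-confidence predictions under adversarial uncertainty.
\emph{ACM Transactions on Computation Theory}, 5(3), 2013.

\bibitem[Dughmi et~al.(2017)]{dughmi2017}
S.~Dughmi, J.~Hartline, R.~Kleinberg, and R.~Niazadeh. Bernoulli factories and
black-box reductions in mechanism design. In \emph{STOC}, 2017.

\bibitem[Even-Dar et~al.(2006)]{evendar2006}
E.~Even-Dar, S.~Mannor, and Y.~Mansour. Action elimination and stopping conditions
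for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 7, 2006.

\bibitem[Heged\H{u}s et~al.(2019)]{hegedus2019}
I.~Heged\H{u}s, G.~Danner, and M.~Jelasity. Gossip learning as a decentralized
alternative to federated learning. In \emph{DAIS}, 2019.

\bibitem[Hellman and Cover(1970)]{hellman1970}
M.~Hellman and T.~Cover. Learning with finite memory. \emph{Annals of Mathematical
Statistics}, 41, 1970.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{JASA}, 58, 1963.

\bibitem[Huang et~al.(2026)]{huang2026}
Y.~Huang, Y.~Hou, and V.~Y.~F. Tan. Bayesian best-arm identification with
abstention: A polynomial-to-exponential phase transition. arXiv:2606.29203, 2026.

\bibitem[Lian et~al.(2017)]{lian2017}
X.~Lian, C.~Zhang, H.~Zhang, C.-J. Hsieh, W.~Zhang, and J.~Liu. Can decentralized
algorithms outperform centralized algorithms? In \emph{NeurIPS}, 2017.

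\bibitem[Long(1999)]{long1999}
P.~M. Long. The complexity of learning according to two models of a drifting
environment. \emph{Machine Learning}, 37, 1999.

\bibitem[Qiao and Valiant(2019)]{qiao2019}
M.~Qiao and G.~Valiant. A theory of selective prediction. In \emph{COLT}, 2019.

\bibitem[Sahu and Wells(2026)]{sahu2026}
S.~Sahu and M.~T. Wells. The price of current-effect inference in nonstationary
multi-armed bandits. arXiv:2610.29982, 2026.

\bibitem[Wald(1947)]{wald1947}
A.~Wald. \emph{Sequential Analysis}. Wiley, 1947.

\bibitem[Zierahn et~al.(2026)]{zierahn2026}
L.~Zierahn, W.~M. Koolen, S.~Agrawal, C.~Katsimerou, and D.~van~der Hoeven. Best
arm identification for bandits with shifting means. arXiv:2610.10488, 2026.

\end{thebibliography}

\end{document}
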